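# Optimal linear sketches by deflation for heavy eigenvalues and residual error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear measurements of a symmetric matrix are needed to estimate its spectrum. Square bilinear sketches, the standard tool, need $\Omega(k^2/\varepsilon^4)$ entries to estimate the $k$-heavy eigenvalues or the rank-$k$ residual error to relative accuracy $\varepsilon$. We construct a sketch that removes a rough low-rank part and estimates the resolvent of the remainder. It recovers the heavy eigenvalues, with their signs, with probability $1-\delta$ from $O(k(k+\log(1/\delta))/\varepsilon^2)$ measurements, which is optimal in all three parameters. It also estimates all squared eigenvalues with a tail guarantee, and the residual error, from $O(k^2\varepsilon^{-2}\log(1/\varepsilon))$ measurements. Finally, we prove that this size, including the logarithm, is necessary for the squared eigenvalues for every $k$, and for the residual error whenever $k$ is at most polynomial in $1/\varepsilon$.

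## 1 Introduction

Large matrices in machine learning, such as covariance matrices and Hessians, are often sums of updates that arrive in a stream or sit on different machines. Their leading eigenvalues and low-rank approximation errors must then be read from a small linear summary. Let $A$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and singular values $\sigma_1\ge\dots\ge\sigma_n$. Let $A_k$ be a best rank-$k$ approximation and let

$$\Psi_k=\|A-A_k\|_F^2=\sum_{i>k}\sigma_i^2 .$$

A *linear sketch of size $m$* is a random linear map from matrices to $\mathbb R^m$, drawn independently of $A$, together with a decoder that sees the map and its value. The size counts real measurements. The usual choice is the *square bilinear sketch*

$$A\mapsto S^TAT,\qquad S,T\in\mathbb R^{n\times s},\tag{1}$$

whose size is $s^2$.

We call $\lambda_i$ *$k$-heavy* if $\lambda_i^2\ge\Psi_k/k$. This is the spectral version of the heavy hitters of Charikar et al. (2002). For $k\ge1$ and $0<\varepsilon\le1/2$, we consider three tasks.

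**(T-i)** Output $\hat\lambda_1,\dots,\hat\lambda_n$ such that $|\hat\lambda_i-\lambda_i|\le\varepsilon|\lambda_i|$ whenever $\lambda_i$ is $k$-heavy or $\hat\lambda_i\ne0$.

**(T-ii)** Output $\hat\lambda_1,\dots,\hat\lambda_n$ such that $\hat\lambda_i\lambda_i\ge0$ and $|\hat\lambda_i^2-\lambda_i^2|\le\varepsilon(\lambda_i^2+\Psi_k/k)$ for all $i$.

**(T-iii)** Output $\hat\Psi$ such that $|\hat\Psi-\Psi_k|\le\varepsilon\Psi_k$.

Unless another probability is given, a sketch *solves* a task if it succeeds with probability at least $3/4$ for every $A$.

Andoni and Nguyen (2013), taking up a question of Muthukrishnan (2005), introduced the heavy eigenvalue problem. Using (1), they estimated signed eigenvalues that are heavy in the $\ell_1$ sense and singular values that are heavy in the $\ell_2$ sense, with an optimal quadratic dependence on $k$. They also solved (T-iii) with size $O(k^2/\varepsilon^6)$. Li and Woodruff (2016) proved that estimating the operator norm of a matrix with $k$ columns requires size $\Omega(k^2/\varepsilon^2)$, which gives the same lower bound for (T-i). Swartworth and Woodruff (2023) recovered signed eigenvalues up to an additive error $\varepsilon\|A\|_F$. Swartworth and Woodruff (2024) made that sketch faster, and Gribelyuk et al. (2025) extended the matching lower bound to integer sketches. Li et al. (2024) reduced the size for (T-iii) to $O(k^2/\varepsilon^4)$ and showed that this is optimal among bilinear sketches. Yang (2026) studied the related problem of sketching Schatten norms. To our knowledge, the optimal size of a general linear sketch was open for all three tasks.

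**Remark 1.** A rectangular matrix $B$ is covered by its dilation $\mathrm{dil}(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix}$, whose nonzero eigenvalues are $\pm\sigma_i(B)$. For $k=1$, the error in (T-ii) is at most $\varepsilon\|A\|_F^2$. Thus (T-ii) includes estimating the variance explained by each principal component to within an $\varepsilon$ fraction of the total. Also, $\Psi_{2k}\le(\sum_{j>k}\sigma_j)^2/k$, so an eigenvalue with $|\lambda_i|\ge\sum_{j>k}\sigma_j/k$ is $2k$-heavy. Thus (T-i) includes the $\ell_1$ problem.

We determine the optimal size for (T-i) and (T-ii) up to constant factors. We do the same for (T-iii) when $k$ is at most polynomial in $1/\varepsilon$. For larger $k$, a factor $\log(1/\varepsilon)$ remains open in (T-iii). Table 1 lists the results.

**Table 1.** Sketch sizes for large $n$, small $\varepsilon$ and constant success probability.

| Task | Square bilinear sketches | New sketch | Every linear sketch |
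|---|---|---|---|
| (T-i) | $\Omega(k^2\varepsilon^{-4})$ | $O(k^2\varepsilon^{-2})$ | $\Omega(k^2\varepsilon^{-2})$ |
| (T-ii) | $\Omega(k^2\varepsilon^{-4})$ | $O(k^2\varepsilon^{-2}\log\frac1\varepsilon)$ | $\Omega(k^2\varepsilon^{-2}\log\frac1\varepsilon)$ |
| (T-iii) | $\Theta(k^2\varepsilon^{-4})$ | $O(k^2\varepsilon^{-2}\log\frac1\varepsilon)$ | $\Omega(k^2\varepsilon^{-2})$; $\Omega(k^2\varepsilon^{-2}\log\frac1\varepsilon)$ if $k\le\varepsilon^{-O(1)}$ |

Section 2 recalls what bilinear sketches achieve. Section 3 reduces eigenvalue estimation to a small compression of a resolvent. Section 4 estimates that compression and gives the upper bounds. Section 5 gives the lower bounds, and Section 6 contains the proofs. Throughout, $\|\cdot\|$ is the operator norm, $c$ and $C$ are positive absolute constants that may change from line to line, and a *Gaussian matrix* has independent $N(0,1)$ entries.

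## 2 Bilinear sketches for the spectrum

The following two results are the closest to ours. Our proofs do not use them.

**Theorem 1 (Swartworth and Woodruff, 2023).** *From a sketch (1) with $S=T$ and $s=O(\varepsilon^{-2})$, all eigenvalues can be estimated to within $\varepsilon\|A\|_F$ with constant probability. Every linear sketch with this guarantee has size $\Omega(\varepsilon^{-4})$.*

**Theorem 2 (Li, Lin and Woodruff, 2024).** *For general matrices, the smallest bilinear sketch that estimates the rank-$k$ residual error within a factor $1+\varepsilon$ has size $\Theta(k^2/\varepsilon^4)$.*

Theorem 1 says nothing about a heavy eigenvalue when another eigenvalue is much larger. Theorem 2 leaves open whether other linear sketches can do better. The redundancy in (1) is visible for $A=\lambda uu^T$. The sketch has $s^2$ entries, but they are determined by the $2s$ numbers $S^Tu$ and $\lambda T^Tu$.

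For a matrix of exactly low rank, one could store only a few rows and columns of $S^TAT$. For a general matrix, one could apply a one-pass $(1+\varepsilon)$-optimal low-rank approximation to $S^TAT$ (Clarkson and Woodruff, 2009; Boutsidis et al., 2016). Those algorithms store at least order $sk/\varepsilon$ numbers, which is $k^2/\varepsilon^3$ when $s=k/\varepsilon^2$. We instead compute only a constant-factor approximation, and then estimate how the remainder moves the eigenvalues.

## 3 Eigenvalue counting using the resolvent

### 3.1 Deflation

Let $h\ge2k$ be an integer and let $t=20h$. Later, $h$ will be a large constant multiple of $k$. If $n\le t$, we can store $A$ itself, so we assume $n>t$. For any matrix $M$, put

$$\beta(M)=\|M\|+t^{-1/2}\|M\|_F .$$

Let $V=[V_1,V_2]$ be an $n\times t$ Gaussian matrix, where $V_1$ has $4h$ columns and $V_2$ has $16h$ columns. Writing $+$ for the pseudoinverse, define

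$$X=AV,\qquad J=\frac12\begin{pmatrix}0&(V_2^TAV_1)^+\\(V_1^TAV_2)^+&0\end{pmatrix},\qquad E=A-XJX^T.\tag{2}$$

The matrix $XJX^T$ is the symmetric part of the two-sided approximation of Clarkson and Woodruff (2009) and Tropp et al. (2017). We write $\beta=\beta(E)$. The next bound is a variant of the analyses in Halko et al. (2011) and Tropp et al. (2017).

**Proposition 1.** *With probability at least $1-Ce^{-ct}$, we have $\beta^2\le C\Psi_k/t$.*

We never store $X$ or $E$. Bilinear sketches of $E$ are nevertheless available from nonadaptive measurements of $A$, because

$$G^TEG'=G^TAG'-(G^TAV)\,J\,(G'^TAV)^T.\tag{3}$$

Removing a dominant low-rank part before applying an unbiased estimator is a known way to reduce variance. See Meyer et al. (2021) for trace estimation and Aoshima and Yata (2019) for classification.

### 3.2 Counting formula and its stability

Let $Q$ be an $n\times t$ matrix with orthonormal columns, determined by $X$, whose range contains that of $X$. Put

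$$F(z)=(zI-E)^{-1},\qquad K(z)=X^TF(z)X,\qquad N(z)=\#\{i:\lambda_i>z\}.$$

For a $t\times t$ matrix $K\succeq0$, let $\omega(K)$ be the number of eigenvalues of $K^{1/2}JK^{1/2}$ that exceed $1$.

**Proposition 2.** *For $z>\|E\|$, we have $N(z)=\omega(K(z))$. Moreover, suppose that $z>0$, that $z\ge4\|E\|$, and that a symmetric matrix $\hat F$ satisfies $\|Q^T(\hat F-F(z))Q\|\le\varepsilon/(3z)$. Then $X^T\hat FX\succeq0$ and*

$$N((1+\varepsilon)z)\le\omega(X^T\hat FX)\le N(z/(1+\varepsilon)).\tag{4}$$

The first statement is the classical Birman–Schwinger principle. Benaych-Georges and Nadakuditi (2011) use the related determinant equation to locate outliers of random matrices. The bound (4) does not depend on $\|A\|$ or on the conditioning of $X$ and $J$. This is why very large eigenvalues do not disturb the smaller ones.

## 4 Linear sketch by estimating the resolvent

### 4.1 Estimation of $K(z)$

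We estimate the series $F(z)=\sum_{j\ge0}z^{-j-1}E^j$ term by term. A *chain of order $j$* is the random matrix

$$\Pi_0E\Pi_1E\cdots E\Pi_j,\qquad \Pi_l=G_lG_l^T/t,$$

where $G_0,\dots,G_j$ are fresh independent $n\times t$ Gaussian matrices. Given $V$, its mean is $E^j$. Also,

$$X^T\Pi_0E\cdots E\Pi_jX=t^{-j-1}(G_0^TAV)^T(G_0^TEG_1)\cdots(G_{j-1}^TEG_j)(G_j^TAV).\tag{5}$$

By (3), this can be computed from $J$ and the $2j+1$ matrices $G_l^TAV$ and $G_l^TAG_{l+1}$.

Let $\ell$ be the smallest integer with $2^{-\ell}\le c_0\varepsilon$. For $0\le j\le\ell$, let $\hat E_j$ be the symmetric part of the average of $4^{\ell-j}$ independent chains of order $j$. With two further $n\times t$ Gaussian matrices $G$ and $G'$, define

$$\hat F(z)=\sum_{j=0}^{\ell}z^{-j-1}\hat E_j,\qquad \hat K(z)=X^T\hat F(z)X,\qquad \hat\tau=32C_1\|G^TEG'\|/t .$$

The constants $c_0$ and $C_1$ are fixed in Proposition 3. The number of measurements needed to compute $J$, $\hat\tau$ and the function $\hat K$ is at most

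$$4t^2+t^2\sum_{j=0}^{\ell}(2j+1)4^{\ell-j}=O(t^2/\varepsilon^2).\tag{6}$$

**Proposition 3.** *There are absolute constants $C_1\ge1$ and $0<c_0\le1/100$ with the following property. Given $V$, with probability at least $1-Ce^{-ct}$ we have $4C_1\beta\le\hat\tau\le256C_1\beta$ and*

$$\|Q^T(\hat F(z)-F(z))Q\|\le\frac{\varepsilon}{3|z|}\quad\text{for all complex } z\ne0 \text{ with } |z|\ge\hat\tau.\tag{7}$$

**Remark 2.** Products of sketch entries along cycles were used to estimate traces of powers by Li et al. (2014) and Braverman et al. (2018). Spending fewer repetitions on smaller terms is the principle of multilevel Monte Carlo (Giles, 2008). Here it avoids a logarithmic factor in (6).

### 4.2 Estimation of the heavy eigenvalues

With the convention $\sup\emptyset=0$, let

$$\hat\lambda_i^+=\sup\{z>\hat\tau:\ \hat K(z)\succeq0,\ \omega(\hat K(z))\ge i\}.$$

Let $\hat\lambda_i^-$ be the same quantity for $-A$, computed from the same measurements. Our estimator is

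$$\hat\lambda_i=\hat\lambda_i^+-\hat\lambda^-_{n+1-i}.\tag{8}$$

**Theorem 3.** *If $h$ is a sufficiently large constant multiple of $k$, then (8) solves (T-i) with probability at least $1-e^{-8k}$ from $O(k^2/\varepsilon^2)$ measurements. For any $\delta\in(0,1)$, (T-i) can be solved with probability at least $1-\delta$ by a linear sketch of size*

$$O\big(k(k+\log(1/\delta))/\varepsilon^2\big).$$

### 4.3 Estimation of all eigenvalues

Smaller eigenvalues need a larger rank parameter but less relative accuracy. We run (8) with the parameters

$$k_s=2^sk,\qquad\varepsilon_s=2^s\varepsilon/6,\qquad s=0,\dots,\lceil\log_2(1/\varepsilon)\rceil.\tag{9}$$

For each $i$, we keep the nonzero estimate with the smallest $s$, and we output zero if there is none.

**Theorem 4.** *This sketch has size $O(k^2\varepsilon^{-2}\log(1/\varepsilon))$. With probability at least $0.99$, it solves (T-ii) and satisfies $\hat\lambda_i^2\le2\lambda_i^2$ for all $i$.*

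**Remark 3.** With $\varepsilon_s=2^{s/2}\varepsilon/3$ and $s\le\lceil2\log_2(1/\varepsilon)\rceil$, the same proof gives $|\hat\lambda_i-\lambda_i|\le\varepsilon\max\{|\lambda_i|,(\Psi_k/k)^{1/2}\}$ with size $O(k^2/\varepsilon^4)$. The case $k=1$ recovers the accuracy and size in Theorem 1.

### 4.4 Estimation of $\Psi_k$

Subtracting the leading squared eigenvalues from $\|A\|_F^2$ does not work, since their errors can far exceed $\Psi_k$. We subtract on a logarithmic scale. Put $\mu=\hat\tau^2$, $x_i=\sigma_i^2$, $f(x)=\mu\log(1+x/\mu)$ and $\Phi=\log\det(I+A^2/\mu)$. Then

$$\Psi_k=\mu\Phi-\sum_{i\le k}f(x_i)+\sum_{i>k}\{x_i-f(x_i)\}.\tag{10}$$

For even $j$ with $2\le j\le\ell$, let $\hat c_j$ be the average of $4^{\ell-j}$ independent copies of $\mathrm{tr}(\Pi_1E\cdots\Pi_jE)$. By (3), these need $O(t^2/\varepsilon^2)$ further measurements. With $\mathrm i=\sqrt{-1}$, define

$$\hat\Phi=\sum_{j\text{ even},\ 2\le j\le \ell}\frac{2(-1)^{j/2-1}\hat c_j}{j\,\hat\tau^{j}}+2\log\big|\det\big(I-J\hat K(\mathrm i\hat\tau)\big)\big| .$$

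Run the sketch of Theorem 4 with $t$ in place of $k$, and let $\hat x_1\ge\dots\ge\hat x_n$ be its sorted squared outputs. We obtain $\hat\Psi$ by substituting $\hat\Phi$ and $\hat x_i$ into (10). If $\mu=0$, we read $f$, $\mu\Phi$ and $\mu\hat\Phi$ as zero.

**Theorem 5.** *With probability at least $0.9$, we have $|\hat\Psi-\Psi_k|\le C\varepsilon\Psi_k$. Hence (T-iii) can be solved by a linear sketch of size $O(k^2\varepsilon^{-2}\log(1/\varepsilon))$.*

## 5 Optimality of the new sketch

### 5.1 Lower bound at one scale

**Theorem 6.** *Let $\varepsilon\le1/20$, $\delta\le1/4$ and $n\ge C(k+\log(1/\delta))/\varepsilon^2$. Every linear sketch that solves (T-i) or (T-iii) with probability at least $1-\delta$ has size at least $ck(k+\log(1/\delta))/\varepsilon^2$.*

**Corollary 1.** *Let $\varepsilon\le1/40$ and $n\ge Ck/\varepsilon^2$. If a sketch of the form (1) solves any of (T-i) to (T-iii), then $s^2\ge ck^2/\varepsilon^4$, whatever the decoder.*

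For (T-i) with constant $\delta$, Theorem 6 follows from Li and Woodruff (2016), whose second-moment method we adapt. For (T-iii), Corollary 1 is the symmetric counterpart of the lower bound in Theorem 2.

### 5.2 Lower bound across scales

The sketch (9) pays separately for each scale. The next theorem shows that no linear sketch can avoid this cost.

**Theorem 7.** *Let $n\ge Ck/\varepsilon^2$.*

*(a) If $\varepsilon\le c$, every linear sketch that solves (T-ii) has size at least $ck^2\varepsilon^{-2}\log(1/\varepsilon)$.*

*(b) For each $D\ge0$ there is $c_D>0$ such that, if $\varepsilon\le c_D$ and $k\le\varepsilon^{-D}$, every linear sketch that solves (T-iii) has size at least $c_Dk^2\varepsilon^{-2}\log(1/\varepsilon)$.*

Both parts follow from one statement.

**Proposition 4.** *Fix $D\ge0$. Let $\varepsilon\le c_D$, $1\le q\le\min\{k,\varepsilon^{-D}\}$ and $n\ge Ck/\varepsilon^2$. Put $b=\varepsilon(\sigma_1^2+\|A\|_F^2/k)$. Suppose that a linear sketch of size $m$ returns a number in $[\sigma_q^2-b,\ \sigma_1^2+b]$ with probability at least $2/3$ for every $A$. Then $m\ge c_Dk^2\varepsilon^{-2}\log(1/\varepsilon)$.*

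**Remark 4.** Take $k=q=1$. Together with Theorem 4, this shows that estimating $\sigma_1^2$ to within $\varepsilon\|A\|_F^2$ takes $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ measurements.

The proof bounds the information that a sketch carries about a cluster of $r$ nearly equal singular values by an increment of a log-determinant. These increments sum to $O(m)$ over all $r$, so some value of $r$ is poorly served.

## 6 Proofs

We write $\|\xi\|_{L^p}=(\mathbb E|\xi|^p)^{1/p}$. For a random matrix, $\|M\|_{L^p}$ denotes the $L^p$ norm of $\|M\|$. We use the following standard facts; see Halko et al. (2011, Section 10), Laurent and Massart (2000) and Vershynin (2018).

**(F-i)** If $M$ is fixed and $G$ is Gaussian with $s$ columns, then $\mathbb P\{\|MG\|>\|M\|_F+(\sqrt s+u)\|M\|\}\le e^{-u^2/2}$ and $\mathbb P\{\|MG\|_F<\sqrt s\|M\|_F/2\}\le e^{-cs}$.

**(F-ii)** For $s\ge q$, all singular values of an $s\times q$ Gaussian matrix are within $\sqrt q+u$ of $\sqrt s$ with probability at least $1-2e^{-u^2/2}$.

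**(F-iii)** If $w$ is uniform on the unit sphere of $\mathbb R^r$ and $g$ is $L$-Lipschitz, then $\mathbb P\{|g(w)-\mathbb Eg(w)|>u\}\le2e^{-cru^2/L^2}$.

**(F-iv)** For such $w$, symmetric $M$ and $p\ge1$, we have $\|w^TMw\|_{L^p}\le p(|\mathrm{tr}M|+\sqrt2\|M\|_F)/r$.

**(F-v)** If $\|\xi\|_{L^p}\le ps$ for all integers $p\ge1$ and $es<1$, then $\mathbb Ee^{|\xi|}\le(1-es)^{-1}$.

Fact (F-iv) follows from Gaussian hypercontractivity and the independence of the length and direction of a Gaussian vector. Fact (F-v) follows from $p^p/p!\le e^p$.

If $G$ has at most $t$ columns, (F-i) gives

$$\mathbb P\{\|MG\|>2\sqrt t\,\beta(M)\}\le e^{-t/2},\qquad\|MG\|_{L^{2t}}\le C\sqrt t\,\beta(M).\tag{11}$$

We also use repeatedly that $\beta(M)\le2\|M\|$ when $M$ has rank at most $t$.

### 6.1 Proof of Proposition 1

Write $A_h=AU_hU_h^T$, where $U_h$ consists of $h$ orthonormal eigenvectors. Put $T=A-A_h$ and $\Omega=U_h^TV_1$. By (F-ii), with probability at least $1-Ce^{-ct}$, the matrix $\Omega$ has full row rank and $\|\Omega^+\|\le2/\sqrt h$. On this event,

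$$AV_1\Omega^+U_h^T=A_h+TV_1\Omega^+U_h^T .$$

Let $U$ be an orthonormal basis of the range of $AV_1$, and let $B=(I-UU^T)A$. The left side above is annihilated by $I-UU^T$, so

$$B=(I-UU^T)(T-TV_1\Omega^+U_h^T).$$

By (11), $\beta(B)\le\beta(T)+2\|TV_1\|\|\Omega^+\|\le C\beta(T)$ with probability at least $1-Ce^{-ct}$.

Now condition on $V_1$. The matrix $V_2^TU$ is Gaussian with $16h$ rows and at most $4h$ columns. With probability at least $1-Ce^{-ct}$, it has full column rank and $\|(V_2^TU)^+\|\le1/\sqrt h$. Since $U^TAV_1$ has full row rank,

$$L:=AV_1(V_2^TAV_1)^+V_2^TA=U(V_2^TU)^+V_2^TA .$$

Hence $A-L=B-U(V_2^TU)^+V_2^TB$, and (11) gives $\beta(A-L)\le C\beta(B)$ with probability at least $1-Ce^{-ct}$.

The matrix $E$ is the symmetric part of $A-L$, so $\beta\le C\beta(T)$. Finally, $\|T\|_F^2\le\Psi_k$ and $\|T\|^2\le\Psi_k/(h-k)\le2\Psi_k/h$. ∎

### 6.2 Proof of Proposition 2

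For $z>\|E\|$, put $Y=F(z)^{1/2}X$. The matrix $A-zI=XJX^T-F(z)^{-1}$ is congruent to $YJY^T-I$. The nonzero eigenvalues of $YJY^T$ are those of $K(z)^{1/2}JK(z)^{1/2}$. Sylvester's law of inertia gives $N(z)=\omega(K(z))$.

Next we show that $\omega$ is monotone. If $0\preceq K\preceq K'$, then $K^{1/2}=K'^{1/2}T$ for some $T$ with $\|T\|\le1$. There is a subspace of dimension $\omega(K)$ on which every $x\neq0$ satisfies

$$(Tx)^TK'^{1/2}JK'^{1/2}(Tx)=x^TK^{1/2}JK^{1/2}x>\|x\|^2\ge\|Tx\|^2 .$$

The map $T$ is injective on this subspace, so $\omega(K')\ge\omega(K)$.

For $|x|\le z/4$, direct calculation gives

$$\frac1{(1+\varepsilon)z-x}+\frac{\varepsilon}{3z}\le\frac1{z-x}\le\frac1{z/(1+\varepsilon)-x}-\frac{\varepsilon}{3z}.$$

Apply this to the eigenvalues of $E$ and use $X=QQ^TX$. We obtain

$$0\preceq K((1+\varepsilon)z)\preceq X^T\hat FX\preceq K(z/(1+\varepsilon)).$$

Since $z/(1+\varepsilon)>\|E\|$, monotonicity gives (4). ∎

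### 6.3 Proof of Proposition 3

We condition on $V$ throughout. Let $Y$ be fixed with at most $t$ columns, and let $\Pi=GG^T/t$. By (11), there is an absolute constant $C_1\ge1$ such that

$$\|E\Pi Y\|_{L^t}\le t^{-1}\|EG\|_{L^{2t}}\|G^TY\|_{L^{2t}}\le C_1\beta\|Y\|,\qquad\|G^TEG'\|_{L^4}\le C_1t\beta.\tag{12}$$

The second bound follows by conditioning on $G'$ first.

Next, let $Y_0,Y_1,\dots,Y_R$ be fixed $n\times t$ matrices, and let $\Pi^{(1)},\dots,\Pi^{(R)}$ be independent copies of $\Pi$. We claim that

$$\Big\|\sum_{i=1}^RY_0^T(\Pi^{(i)}-I)Y_i\Big\|_{L^t}\le Cs,\qquad s=\|Y_0\|\Big(\sum_{i=1}^R\|Y_i\|^2\Big)^{1/2}.\tag{13}$$

At a fixed pair of unit vectors, the bilinear form of this matrix is a sum of $Rt$ independent centered variables. The $t$ variables with index $i$ have subexponential norm at most $C\|Y_0\|\|Y_i\|/t$. By Bernstein's inequality, the form exceeds $us$ in absolute value with probability at most $2e^{-ctu}$ for $u\ge1$. A union bound over two $1/4$-nets shows that the operator norm exceeds $2us$ with probability at most $2\cdot9^{2t}e^{-ctu}$. Integrating this tail proves (13).

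Now use the telescoping identity

$$\Pi_0E\cdots E\Pi_j-E^j=\sum_{l=0}^jE^l(\Pi_l-I)\,E\Pi_{l+1}\cdots E\Pi_j .$$

For the $l$th term, condition on the factors after $\Pi_l$ in each of the $R=4^{\ell-j}$ chains. Apply (13) with $Y_0=E^lQ$ and $Y_i=E\Pi^{(i)}_{l+1}\cdots E\Pi^{(i)}_jQ$. Iterating (12) gives $\|Y_i\|_{L^t}\le(C_1\beta)^{j-l}$. Minkowski's inequality in $L^{t/2}$ then gives $\|s\|_{L^t}\le\sqrt R\,(C_1\beta)^j$. Therefore

$$\|Q^T(\hat E_j-E^j)Q\|_{L^t}\le C(j+1)(C_1\beta)^j\,2^{j-\ell}.$$

This also holds for $j>\ell$ if we put $\hat E_j=0$. Let $\tau_0=4C_1\beta$ and

$$\xi=\sum_{j\ge0}\tau_0^{-j}\|Q^T(\hat E_j-E^j)Q\| ,$$

where only the term $j=0$ is present if $E=0$. Then $\|\xi\|_{L^t}\le C2^{-\ell}\le Cc_0\varepsilon$. For small $c_0$, Markov's inequality gives $\mathbb P\{\xi>\varepsilon/3\}\le e^{-t}$. When $\xi\le\varepsilon/3$, the inequality in (7) holds for all $z\ne0$ with $|z|\ge\tau_0$.

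It remains to bound $\hat\tau$. Each of the following bounds fails with probability at most $Ce^{-ct}$. Two applications of (11) give $\|G^TEG'\|\le8t\beta$. Apply the lower bound in (F-i) to $E$ and to $u^TE$, where $u$ is a leading singular vector. This gives

$$\|EG'\|\ge\tfrac12\max\{\|E\|_F,\sqrt t\|E\|\}\ge\sqrt t\,\beta/4 .$$

One more application gives $\|G^TEG'\|\ge\sqrt t\|EG'\|/2\ge t\beta/8$. Hence $\tau_0\le\hat\tau\le256C_1\beta$. ∎

### 6.4 Proof of Theorem 3

Choose the constant $h/k$ so large that the events of Propositions 1 and 3 hold together with probability at least $1-e^{-8k}$ and imply $4\hat\tau^2\le\Psi_k/(2k)$. The size bound is (6). On these events, (4) holds for $\hat K(z)$ at every $z>\hat\tau$.

By (4), the set defining $\hat\lambda_i^+$ contains the interval $(\hat\tau,\lambda_i/(1+\varepsilon))$ and is contained in $(\hat\tau,(1+\varepsilon)\lambda_i)$. If the set is nonempty, then $\lambda_i>0$ and $\lambda_i/(1+\varepsilon)\le\hat\lambda_i^+\le(1+\varepsilon)\lambda_i$. If it is empty, then $\lambda_i\le2\hat\tau$.

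Replacing $A$ by $-A$ replaces $F(z)$ and $\hat F(z)$ by $-F(-z)$ and $-\hat F(-z)$. Thus (7) gives the same conclusions for $-A$. At most one term in (8) is nonzero, and a nonzero estimate has relative error at most $\varepsilon$. If $\hat\lambda_i=0$, then $\lambda_i^2\le\Psi_k/(2k)$, so $\lambda_i$ is zero or is not $k$-heavy. This proves the first claim.

For general $\delta$, make $R=\lceil\log(1/\delta)/k\rceil$ independent runs. The probability that at least $R/4$ runs fail is at most $2^Re^{-2kR}\le\delta$. For each $i$, output the median of the nonzero estimates if more than $R/2$ are nonzero, and output zero otherwise. Suppose that fewer than $R/4$ runs fail. Then every reported median is taken over a majority of accurate values, and every nonzero heavy eigenvalue is reported. ∎

### 6.5 Proof of Theorem 4

Each level in (9) has size $O(k^2/\varepsilon^2)$ and accuracy $\varepsilon_s\le1/3$. All levels succeed with probability at least $1-\sum_{s\ge0} e^{-8\cdot2^s}\ge0.99$. On this event the signs are correct and $\hat\lambda_i^2\le2\lambda_i^2$. A zero eigenvalue is estimated exactly, so let $\lambda_i\ne0$.

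If $\lambda_i$ is first reported at level $s$, then

$$|\hat\lambda_i^2-\lambda_i^2|\le3\varepsilon_s\lambda_i^2=2^{s-1}\varepsilon\lambda_i^2 .$$

This suffices when $s=0$. When $s\ge1$, the eigenvalue is not $k_{s-1}$-heavy. Hence $\lambda_i^2\le2^{1-s}\Psi_k/k$, and the error is at most $\varepsilon\Psi_k/k$. If $\lambda_i$ is never reported, the last level gives $\lambda_i^2\le\varepsilon\Psi_k/k$. ∎

### 6.6 Proof of Theorem 5

We work on the events of Propositions 1 and 3 and of Theorem 4. In particular, $\beta^2\le\mu\le C\Psi_k/t$. Since $XJX^T$ has rank at most $t$, we have $\Psi_t\le\|E\|_F^2\le t\mu$. Theorem 4 therefore gives

$$|\hat x_i-x_i|\le\varepsilon(x_i+\mu),\qquad0\le\hat x_i\le2x_i.\tag{14}$$

Sorting preserves these bounds, because their endpoints are nondecreasing in $x_i$. If $\mu=0$, the theorem follows from (14). Assume $\mu>0$.

Put $H=Q^TXJX^TQ$, $F_Q=Q^TF(\mathrm i\hat\tau)Q$ and $\hat F_Q=Q^T\hat F(\mathrm i\hat\tau)Q$. We have $\Phi=2\log|\det(I-A/(\mathrm i\hat\tau))|$. Factoring out $I-E/(\mathrm i\hat\tau)$ and using $\det(I-MM')=\det(I-M'M)$, we get

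$$\Phi=\log\det(I+E^2/\mu)+2\log|\det(I-HF_Q)|.\tag{15}$$

In the same way, $\det(I-J\hat K(\mathrm i\hat\tau))=\det(I-H\hat F_Q)$.

Consider the first term of (15). For even $j$, one copy of $\mathrm{tr}(\Pi_1E\cdots\Pi_jE)$ has conditional mean $\mathrm{tr}E^j$. Its absolute value is at most $t\prod_{l=1}^j(\|G_l^TEG_{l+1}\|/t)$, where $G_{j+1}=G_1$. The factors with odd $l$ are independent, and so are those with even $l$. By the Cauchy–Schwarz inequality and (12), the $L^2$ norm of one copy is at most $t(C_1\beta)^j$. Thus

$$\|\hat c_j-\mathrm{tr}E^j\|_{L^2}\le t(C_1\beta)^j2^{j-\ell}.$$

This remains true for even $j>\ell$ with $\hat c_j=0$, since $\mathrm{tr}E^j\le t\beta^j$. By Markov's inequality, with probability at least $0.99$,

$$\sum_{j\text{ even},\ j\ge2}(4C_1\beta)^{-j}|\hat c_j-\mathrm{tr}E^j|\le100\,t\,2^{-\ell}\le t\varepsilon .$$

By the power series of the logarithm, the sum in $\hat\Phi$ is then within $t\varepsilon$ of $\log\det(I+E^2/\mu)$.

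Now consider the second term. For every complex vector $y$,

$$|\mathrm{Im}(y^*F_Qy)|=\hat\tau\,y^*Q^T(\mu I+E^2)^{-1}Qy\ge\|y\|^2/(2\hat\tau).$$

Suppose $(I-HF_Q)y=Hx$. Then $y=H(x+F_Qy)$, so $(x+F_Qy)^*y$ is real. Taking imaginary parts gives $\|y\|^2/(2\hat\tau)\le\|x\|\|y\|$. Hence $I-HF_Q$ is invertible and $\|(I-HF_Q)^{-1}H\|\le2\hat\tau$. By (7),

$$\frac{\det(I-H\hat F_Q)}{\det(I-HF_Q)}=\det(I-M),\qquad M=(I-HF_Q)^{-1}H(\hat F_Q-F_Q),\qquad\|M\|\le\frac{2\varepsilon}3 .$$

The logarithm of the modulus of this ratio is at most $t\varepsilon$ in absolute value. Altogether, $|\hat\Phi-\Phi|\le3t\varepsilon$.

By (14), $|f(\hat x_i)-f(x_i)|\le2\varepsilon\mu$. The derivative of $x-f(x)$ is $x/(x+\mu)$, which is at most $2x_i/(x_i+\mu)$ on $[0,2x_i]$. So the $i$th term of the last sum in (10) has error at most $2\varepsilon x_i$. We conclude that

$$|\hat\Psi-\Psi_k|\le3t\varepsilon\mu+2k\varepsilon\mu+2\varepsilon\Psi_k\le C\varepsilon\Psi_k .$$

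Rescaling $\varepsilon$ completes the proof. ∎

### 6.7 Proofs of Theorem 6 and Corollary 1

In this subsection and the next, $A$ is $\mathrm{dil}(B)$ padded with zeros, and $B$ is random and independent of the sketch. Given the linear map, its value is equivalent to a vector $y$ with entries $y_i=\mathrm{tr}(L_i^TB)$. Here the $L_i$ are orthonormal in the Frobenius inner product, and there are at most $m$ of them.

Let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$. For symmetric $M,M'$ of norm less than $1$, Gaussian integration gives

$$\int\varphi_{I+M}\,\varphi_{I+M'}/\varphi_I=\det(I-MM')^{-1/2}.\tag{16}$$

Let $r=\lfloor k/2\rfloor+1$, $d=\lceil C(k+\log(1/\delta))/\varepsilon^2\rceil$ and $\theta=9\varepsilon$. Let $G$ be a $d\times r$ Gaussian matrix, and let $v$ be uniform on the unit sphere of $\mathbb R^r$. We compare

$$B=G\qquad\text{and}\qquad B=G(I-\theta vv^T)^{1/2}.$$

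We have $\Psi_k=(2r-k)\sigma_r(B)^2$ with $1\le 2r-k\le k$. In particular, $\lambda_r=\sigma_r(B)$ is $k$-heavy. So either task estimates $\sigma_r(B)$ with relative error at most $\varepsilon$.

By (F-ii), the singular values of $G$ lie in $(1\pm\varepsilon)\sqrt d$ with probability at least $1-\delta/2$. A successful estimate is then at least $(1-\varepsilon)^2\sqrt d$ in the first case. In the second case it is at most $(1+\varepsilon)^2\sqrt{(1-\theta)d}$, which is smaller. This gives a test whose two error probabilities sum to at most $3\delta\le3/4$.

Fix the linear map. In the first case $y\sim N(0,I)$. In the second case, given $v$, we have $y\sim N(0,I-\theta\Gamma_v)$, where

$$(\Gamma_v)_{ij}=v^TL_i^TL_jv,\qquad0\preceq\Gamma_v\preceq I,\qquad\mathbb E\Gamma_v=I/r .$$

By convexity, the Kullback–Leibler divergence of the second law from the first is at most $\theta^2\mathbb E\,\mathrm{tr}(\Gamma_v^2)/2\le\theta^2m/(2r)$. The Bretagnolle–Huber inequality (Tsybakov, 2009) gives $3\delta\ge\frac12e^{-\theta^2m/(2r)}$. Hence $m\ge ck\log(1/\delta)/\varepsilon^2$ when $\delta\le1/36$.

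It remains to show that $m\ge ck^2/\varepsilon^2$. Suppose $\theta^2m/r^2\le\gamma^2$ for a small constant $\gamma$. By Markov's inequality, the set $\mathcal G=\{v:\theta^2\,\mathrm{tr}\,\Gamma_v/r\le\gamma\}$ has probability at least $1-\gamma$. Let $w$ be an independent copy of $v$. Then

$$\det(I-\theta^2\Gamma_v\Gamma_w)^{-1/2}\le\exp\{\theta^2\,\mathrm{tr}(\Gamma_v\Gamma_w)\}.$$

For $v\in\mathcal G$, the exponent is a nonnegative quadratic form in $w$ with mean at most $\gamma$. By (F-iv), its $L^p$ norm is at most $3p\gamma$. By (16) and (F-v), the $\chi^2$ divergence of the mixture over $v\in\mathcal G$ from $N(0,I)$ satisfies

$$1+\chi^2\le(1-\gamma)^{-1}(1-3e\gamma)^{-1}.$$

The total variation distance between the two cases is at most $\gamma+\sqrt{\chi^2}/2$. For small $\gamma$ this is below $1/4$, which contradicts the existence of the test. This proves Theorem 6.

For Corollary 1, let $S_1$ and $T_1$ be the first $d$ rows of $S$ and $T$. On these inputs, $S^TAT$ is determined by the $2sr$ measurements $S_1^TB$ and $T_1^TB$. Each of the three tasks estimates $\sigma_r(B)$ with relative error at most $2\varepsilon$. The argument above gives $2sr\ge ck^2/\varepsilon^2$. ∎

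### 6.8 Proof of Proposition 4

Here $o(1)$ refers to $\varepsilon\to0$ with $D$ fixed, uniformly in all other parameters. Let $d=\lceil k/\varepsilon^2\rceil$. Step 2 will choose an integer $r$ with

$$k\varepsilon^{-1/4}\le r\le k\varepsilon^{-1/2}.\tag{17}$$

Put $\eta=\varepsilon r/k\le\sqrt\varepsilon$. Let $\mathcal M$ be the space of traceless symmetric $r\times r$ matrices, with the Frobenius inner product. For a unit vector $v$, put $\Xi_v=vv^T-I/r$. The map $v\mapsto\Xi_v$ is $2$-Lipschitz, and $\|\Xi_v\|_F\le1$. For uniform $v$,

$$\mathbb E\langle\Xi_v,M\rangle^2=\frac{2\|M\|_F^2}{r(r+2)}\qquad(M\in\mathcal M).\tag{18}$$

**Step 1: two input distributions.** We use priors with matching moments, as in Lepski et al. (1999). Let $a=40$ and $p_0=\lfloor\log(1/\varepsilon)/(8\log(2ea))\rfloor$. Lagrange interpolation gives weights $\alpha_j$ such that $g(a)=\sum_{j=0}^{p_0}\alpha_jg(j/p_0)$ for every polynomial $g$ of degree at most $p_0$. They satisfy $\sum_j\alpha_j=1$ and

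$$\sum_j|\alpha_j|\le\sum_j\frac{(ap_0)^{p_0}}{j!(p_0-j)!}\le(2ea)^{p_0}\le\varepsilon^{-1/8}.$$

Let $\alpha_j^\pm$ be the positive and negative parts, let $\zeta=\sum_j\alpha_j^+$, and let $\delta_x$ denote a point mass. Define

$$\nu_0=\zeta^{-1}\sum_j\alpha_j^+\delta_{j/p_0},\qquad\nu_1=\zeta^{-1}\Big(\delta_a+\sum_j\alpha_j^-\delta_{j/p_0}\Big).$$

These are probability measures with the same first $p_0$ moments.

Put $R=\lceil100q\zeta\rceil$, so that $R\le101q\varepsilon^{-1/8}=o(r)$. Let $W\in\mathcal M$ have density proportional to $\exp(-r\|W\|_F^2/4)$. This is the traceless part of a normalized Gaussian orthogonal ensemble matrix. Let $v_1,\dots,v_R$ be uniform unit vectors. Under hypothesis $0$ or $1$, draw $\theta_1,\dots,\theta_R$ from $\nu_0$ or $\nu_1$, respectively. All these variables are independent. Set

$$\Theta=W+\sum_{j=1}^R\theta_j\Xi_{v_j}.$$

Let $\mathcal E$ be the event that $\|W\|\le3$ and all singular values of $[v_1,\dots,v_R]$ lie in $[0.9,1.1]$. The standard norm bound for $W$ and (F-ii) give $\mathbb P(\mathcal E^c)\le Ce^{-cr}$. On $\mathcal E$ we have $\|\Theta\|\le2a$. Outside $\mathcal E$, we redefine $\Theta=0$.

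Under hypothesis $0$, $\lambda_1(\Theta)\le5$. Under hypothesis $1$, Chebyshev's inequality shows that at least $q$ of the $\theta_j$ equal $a$ with probability at least $0.98$. If this happens on $\mathcal E$, then $\lambda_q(\Theta)\ge0.81a-3-aR/r\ge28$.

With independent Gaussian matrices $G,H\in\mathbb R^{d\times r}$ and $Z\in\mathbb R^{d\times d}$, let

$$B=r^{-1/2}G(I+\eta\Theta)^{1/2}H^T+Z.$$

We have $\sqrt{r/d}\le\eta\sqrt{k/r}=o(\eta)$. By (F-ii), with probability $1-o(1)$,

$$\sigma_i(B)^2=\frac{d^2}r+\frac{\varepsilon d^2}k\{\lambda_i(\Theta)+o(1)\}\quad(i\le r),\qquad\|B\|_F\le(2+o(1))d .$$

In that case $b\le9\varepsilon d^2/k$. Also, $\sigma_1(A)=\sigma_1(B)$ and $\sigma_q(A)\ge\sigma_q(B)$. Comparing the output with $d^2/r+16\varepsilon d^2/k$ therefore identifies each hypothesis with probability at least $0.6$. Consequently,

$$\text{the two laws of }((L_i)_i,H,y)\text{ have total variation distance at least }0.2.\tag{19}$$

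**Step 2: choice of $r$.** Let $h_1,h_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$, the first $r$ of which are the columns of $H$. Let $Y_j$ be the matrix whose $i$th row is $(L_ih_j)^T$. For a symmetric $r\times r$ matrix $M$, define

$$S_r=I+\frac1r\sum_{j\le r}Y_jY_j^T,\qquad\mathcal T(M)=\frac1r\,S_r^{-1/2}\Big(\sum_{j,j'\le r}M_{jj'}Y_jY_{j'}^T\Big)S_r^{-1/2}.$$

The linear map $\mathcal T$ preserves positive semidefiniteness, and $\mathcal T(I)\preceq I$. Hence $\|\mathcal T(M)\|\le\|M\|$. Given the $L_i$, $H$ and $\Theta$,

$$S_r^{-1/2}y\sim N(0,\ I+\eta\mathcal T(\Theta)).\tag{20}$$

In the rest of this step, expectations are over both the sketch and the $h_j$. The quadratic form $M\mapsto\mathbb E\|\mathcal T(M)\|_F^2$ is invariant under orthogonal conjugation of $M$, because the law of $H$ is invariant under rotations on the right. By exchangeability, it is a constant multiple of $\|M\|_F^2$ on traceless diagonal matrices. Thus there is $\kappa_r\ge0$ with

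$$\mathbb E\|\mathcal T(M)\|_F^2=\kappa_r\|M\|_F^2\qquad(M\in\mathcal M).$$

Let $\phi_r=\mathbb E\log\det S_r$. Orthonormality of the $L_i$ gives $\mathbb E[Y_jY_j^T\mid(L_i)_i]=I$. Jensen's inequality then gives $0\le\phi_r\le m\log2$.

For $r\ge2$, take $M_*=\mathrm{diag}(\frac1{r-1},\dots,\frac1{r-1},-1)\in\mathcal M$. Then

$$S_r^{-1/2}S_{r-1}S_r^{-1/2}=I+\mathcal T(M_*).$$

The eigenvalues of $\mathcal T(M_*)$ lie in $(-1,1]$, where $\log(1+x)\le x-x^2/4$. Also, $\mathbb E\,\mathrm{tr}\,\mathcal T(M_*)=0$ by exchangeability, and $\|M_*\|_F\ge1$. It follows that $\phi_r-\phi_{r-1}\ge\kappa_r/4$. Summing over $r$ gives

$$\sum_{r\ge2}\kappa_r\le3m.\tag{21}$$

The sum of $1/r$ over the range (17) is at least $\frac15\log(1/\varepsilon)$. We can therefore choose $r$ in this range with $r\kappa_r\le15m/\log(1/\varepsilon)$. This choice depends only on the law of the sketch.

Define the positive semidefinite operator $\mathcal I$ on $\mathcal M$ by $\langle M,\mathcal IM'\rangle=\eta^2\langle\mathcal T(M),\mathcal T(M')\rangle$. Then

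$$\frac{\mathbb E\,\mathrm{tr}\,\mathcal I}{r^3}\le\frac{\eta^2\kappa_r}{r}\le\frac{15\varepsilon^2m}{k^2\log(1/\varepsilon)}.$$

Let $\gamma>0$ be a small constant, depending only on $D$, to be fixed in Step 3. Suppose for a contradiction that $m\le\gamma k^2\varepsilon^{-2}\log(1/\varepsilon)/150$. Then, with probability at least $0.9$,

$$\mathrm{tr}\,\mathcal I\le\gamma r^3.\tag{22}$$

Fix $L_i$ and $H$ satisfying (22). We show that the two mixtures of (20) are at distance $o(1)$, which contradicts (19).

**Step 3: one summand of $\Theta$.** Let $\mathcal P$ project onto the eigenspaces of $\mathcal I$ with eigenvalues greater than $r$, and let $\mathcal P^\perp$ be the complementary projection in $\mathcal M$. Put $\Delta_v=\eta\mathcal T(\mathcal P^\perp\Xi_v)$. Then $\|\Delta_v\|\le\eta$ and $\|\Delta_v\|_F^2\le r$.

For $0\le\theta\le a$, let $P_{\theta,v}$ be the law of the independent pair

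$$W+\theta\mathcal P\Xi_v,\qqu y'\sim N(0,\tfrac12I+\theta\Delta_v).\tag{23}$$

In words, we reveal the few directions that the sketch measures well. The noise $W$ hides the signal in those directions.

Write $P_0$ for the law at $\theta=0$. By (16) and the formula for Gaussian shifts, $\int dP_{\theta,v}\,dP_{\theta',w}/dP_0=\psi_{v,w}(\theta\theta')$, where

$$\psi_{v,w}(u)=\exp\{\tfrac12ur\langle\Xi_v,\mathcal P\Xi_w\rangle\}\,\det(I-4u\Delta_v\Delta_w)^{-1/2}.$$

Let $\rho=a(2ea)^{8(D+1)}$. For small $\varepsilon$ we have $4\rho^2\eta^2\le1/2$. The series for $\log\det$ then shows that $\psi_{v,w}$ is analytic on the complex disc $|u|\le\rho^2$, where

$$|\psi_{v,w}(u)|\le\exp\{\rho^2|\langle\mathcal S\Xi_v,\Xi_w\rangle|+8\rho^4\|\Delta_v\Delta_w\|_F^2\},\qquad\mathcal S=\tfrac r2\mathcal P+2\mathcal I\mathcal P^\perp.\tag{24}$$

We bound the two terms in the exponent for uniform $w$. We have $\|\mathcal S\|\le2r$ and $\mathrm{tr}\,\mathcal S^2\le4r\,\mathrm{tr}\,\mathcal I\le4\gamma r^4$. Thus $v\mapsto\|\mathcal S\Xi_v\|_F/r$ is $4$-Lipschitz, and by (18) its second moment is at most $8\gamma$. By (F-iii), the set

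$$\mathcal G=\{v:\|\mathcal S\Xi_v\|_F\le4\sqrt\gamma\,r\}$$

has probability at least $1-2e^{-c\gamma r}$. For $v\in\mathcal G$, (F-iv) gives $\|\langle\mathcal S\Xi_v,\Xi_w\rangle\|_{L^p}\le6p\sqrt\gamma$.

For the second term, (18) shows that the coordinates of $\Xi_w$ in any orthonormal basis of $\mathcal M$ are uncorrelated. Together with $0\preceq\mathcal T(ww^T)\preceq I$, this gives

$$\mathbb E\Delta_w^2\preceq\eta^2\,\mathbb E\,\mathcal T(\Xi_w)^2\preceq\eta^2\,\mathbb E\,\mathcal T(ww^T)^2\preceq\eta^2\,\mathbb E\,\mathcal T(ww^T)\preceq\frac{\eta^2}rI .$$

Hence $\mathbb E_w\|\Delta_v\Delta_w\|_F^2\le\eta^2$. The function $w\mapsto\|\Delta_v\Delta_w\|_F$ is $2\eta\sqrt r$-Lipschitz. By (F-iii), its square has $L^p$ norm at most $Cp\eta^2$.

Let $\psi$ be the average of $\psi_{v,w}$ over independent $v,w$ conditioned on $\mathcal G$. Choose $\gamma$ small in terms of $\rho$, and then take $\varepsilon$ small. By (24) and (F-v), $|\psi|\le2$ on $|u|\le\rho^2$. Cauchy's estimate gives $\psi(u)=\sum_j\psi_ju^j$ with $|\psi_j|\le2\rho^{-2j}$.

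Let $\bar P_0$ and $\bar P_1$ be the mixtures of $P_{\theta,v}$ with $v$ conditioned on $\mathcal G$ and with $\theta$ drawn from $\nu_0$ and $\nu_1$. Since the first $p_0$ moments agree,

$$\int\frac{(d\bar P_1-d\bar P_0)^2}{dP_0}=\sum_{j>p_0}\psi_j\Big(\int\theta^j\,d(\nu_1-\nu_0)\Big)^2\le4(a/\rho)^{2p_0+2}\le4\varepsilon^{2(D+1)}.$$

Removing the conditioning on $v$, the two mixtures of (23) have total variation distance at most

$$\varepsilon^{D+1}+4e^{-c\gamma r}.\tag{25}$$

**Step 4: all summands.** Change the laws of $\theta_1,\dots,\theta_R$ from $\nu_0$ to $\nu_1$ one at a time. At step $j$, suppose that we are given the pair (23) with $(\theta,v)=(\theta_j,v_j)$. Generate the other summands independently and add them to the first component. Call the result $\Theta'$.

On $\mathcal E$, we have $\Theta'=\Theta-\theta_j\mathcal P^\perp\Xi_{v_j}$ and $\|\Theta'\|\le3a$. So $\frac12I+\eta\mathcal T(\Theta')\succeq0$ for small $\varepsilon$. Add to $y'$ an independent centered Gaussian vector with this covariance, or output zero if the matrix is not positive semidefinite. On $\mathcal E$, the result has exactly the conditional law (20).

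This procedure does not use the law of $\theta_j$. By data processing, each step changes the mixture of (20) by at most (25) plus $2\mathbb P(\mathcal E^c)$. Since $R\le\min\{r,101\varepsilon^{-D-1/8}\}$, the total change is at most

$$101\varepsilon^{7/8}+Cre^{-c\gamma r}=o(1).$$

The distance in (19) is therefore at most $0.1+o(1)$, a contradiction. ∎

### 6.9 Proof of Theorem 7

For (a), apply Proposition 4 with $q=1$ and $D=0$ to the output $\max_i\hat\lambda_i^2$.

For (b), add $O(\varepsilon^{-2})$ Gaussian measurements, which estimate $\|A\|_F^2$ to relative error $\varepsilon$ with probability at least $11/12$. Subtract $\hat\Psi$ from this estimate and divide by $k$. With probability at least $2/3$, the result is within $2\varepsilon\|A\|_F^2/k$ of $k^{-1}\sum_{i\le k}\sigma_i^2$, which lies in $[\sigma_k^2,\sigma_1^2]$. Apply Proposition 4 with $q=k$, accuracy $2\varepsilon$ and exponent $2D$. For small $\varepsilon$, the added measurements account for less than half of the resulting bound. ∎
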